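\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The number of solutions of the weighted Lyapunov complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a positive stable real $n\times n$ matrix $A$ and a positive definite weight $W$, the weighted Lyapunov complementarity problem with zero constant term asks for a positive definite $X$ such that $XY+YX=W$, where $Y=AX+XA^T$. Chi, Gowda, and Tao proved that the solution set is nonempty and compact, and that the analogous problem for a ${\bf P}$-matrix on $\R^n$ has exactly one solution. We show that the largest possible number of regular solutions (those with nonsingular derivative) has a threshold $\kappa_*\in[26,52)$ that is independent of $n$. Over weights of condition number less than $\kappa$, this number is one if $1<\kappa\le\kappa_*$ and $2^{\Theta(n^2)}$ if $\kappa>\kappa_*$. For $\kappa=52$ it is at least $2^{\lfloor n^2/144\rfloor}$, which matches B\'ezout's bound up to a constant factor in the exponent. The lower bounds also hold for Stein transformations. Without any regularity assumption, the solution is unique when the condition number of $W$ is at most $26$ (at most $3$ in the Stein case).
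\end{abstract}

\section{Introduction}

In a {\it weighted complementarity problem} \cite{potra}, the usual complementarity condition is replaced by the requirement that a Jordan product take a prescribed value. For a linear transformation $L$ on a Euclidean Jordan algebra, a weight $w\ge0$, and an element $q$, one looks for $x$ and $y$ with
\[
x\ge 0,\quad y\ge 0,\quad x\circ y=w,\quad y=L(x)+q.
\]
Using degree theory, Chi, Gowda, and Tao \cite{cgt} showed that the solution set is nonempty and compact whenever $L$ has the ${\bf P}$ property. On $\R^n$, they showed that it is a single point.

Example 3 of \cite{cgt} applies the existence result to the space $\Sym^n$ of real symmetric matrices, with $X\circ Y:=XY+YX$, and to the Lyapunov and Stein transformations
\[
L_A(X):=AX+XA^T,\qquad S_B(X):=X-BXB^T.
\]
Here $A$ is positive stable (its eigenvalues have positive real parts) and $B$ is Schur stable (its eigenvalues lie in the open unit disc). The outcome strengthens the theorems of Lyapunov and Stein: for $L=L_A$ or $L=S_B$ and every $W\succ0$, the system
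\begin{equation}\label{main}
X\succ0,\qquad X\circ L(X)=W
\end{equation}
has a solution, and then $L(X)\succ0$. We ask how far ``has a solution'' can be improved toward ``has a unique solution''.

Earlier work gives uniqueness for monotone $L$, see Monteiro and Pang \cite{monteiro-pang} and Yoshise \cite{yoshise}. For $L_A$, this requires $A+A^T\succeq0$. Gowda \cite{gowda} obtained further existence results for copositive transformations. In the other direction, Gowda and Song \cite{gowda-song} showed that for positive stable $A$, the unweighted problem has a unique solution for all $q$ only if $A+A^T\succeq0$. This failure of uniqueness needs $q\ne0$, whereas $q=0$ in (\ref{main}). We know of no earlier example in which (\ref{main}) has two solutions.

Call a solution of (\ref{main}) {\it regular} if the derivative of $X\mapsto X\circ L(X)$ at that solution is invertible on $\Sym^n$. Let $\cond(W)$ be the ratio of the largest and smallest eigenvalues of $W$. For $\kappa>1$, let $N(n,\kappa)$ be the largest number of regular solutions of (\ref{main}) with $L=L_A$, over all positive stable $A\in\R^{n\times n}$ and all $W\succ0$ with $\cond(W)<\kappa$. There are $n(n+1)/2$ quadratic equations, and they are invariant under $X\mapsto-X$. So B\'ezout's theorem and the case $A=I$ give
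\begin{equation}\label{bezout}
1\le N(n,\kappa)\le 2^{\,n(n+1)/2-1}.
\end{equation}
We prove that there is a constant $\kappa_*\in[26,52)$ such that
\begin{itemize}
\item $N(n,\kappa)=1$ for all $n$ when $\kappa\le\kappa_*$, and
\item $N(n,\kappa)\ge2^{\lfloor cn^2\rfloor}$ for all $n$ when $\kappa>\kappa_*$, where $c>0$ depends only on $\kappa$. For $\kappa\ge52$ one can take $c=1/144$.
\end{itemize}
Thus, even for Lyapunov transformations, $q=0$, and weights of bounded condition number, the ${\bf P}$ property improves (\ref{bezout}) by at most a constant factor in the exponent. The lower bounds carry over to Stein transformations. We also prove that (\ref{main}) has exactly one solution if $\cond(W)\le26$ and $L=L_A$, or if $\cond(W)\le3$ and $L=S_B$.

Direct sums of a fixed example give only $2^{O(n)}$ block diagonal solutions. To obtain $n^2$ in the exponent, we combine two classical techniques. A Lyapunov--Schmidt reduction at a symmetry-breaking bifurcation \cite{golubitsky} turns (\ref{main}) into a cubic matrix equation. A degeneration by powers of a small parameter, in the spirit of Viro's method (see \cite{sottile}), then splits that equation into about $n^2$ times a constant independent systems with two real solutions each.

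Section 2 collects the tools. In Section 3, we define critical pairs, which are the points where the bifurcation takes place, and show how to find them. The lower bound is proved in Section 4. Section 5 contains the uniqueness theorem and the threshold.

\section{Preliminaries}

Matrices are real unless stated otherwise, $\langle E,G\rangle:=\tr(EG^T)$, and $\|\cdot\|$ is the associated norm. We write $F_A(X):=X\circ L_A(X)$. We use two forms of Lyapunov's theorem. If $X\succ0$ and $X\circ Y\succ0$, then $Y\succ0$. If $X\succ0$ and $L_A(X)\succ0$, then $A$ is positive stable.

\subsection{Regular solutions and degree}

A solution of a square system of equations is regular if the Jacobian is nonsingular there. Two facts will be used repeatedly.

{\it Persistence.} If a system depends smoothly on a parameter $\varepsilon$ and has $k$ regular solutions at $\varepsilon=0$, then it has $k$ regular solutions close to these for all small $\varepsilon$. This is the implicit function theorem.

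{\it Elimination.} Suppose that some of the equations determine some of the unknowns, with a nonsingular partial Jacobian. Then the regular solutions of the system correspond to those of the system obtained by eliminating these unknowns. This follows from the Schur determinant formula.

The next result records the degree argument of \cite{cgt} in the form needed here.

\begin{proposition}\label{degree}
Let $W\succ0$. For $t\in[0,1]$, let $L^t:=L_{(1-t)A+tI}$ with $A$ positive stable, or let $L^t:=S_{(1-t)B}$ with $B$ Schur stable.
\begin{itemize}
\item[$(i)$] If all solutions of (\ref{main}) for $L^0$ are regular, then the signs of their Jacobian determinants add up to one.
\item[$(ii)$] If all solutions of (\ref{main}) for every $L^t$ are regular, then there is exactly one solution for $L^0$.
\end{itemize}
\end{proposition}

\begin{proof}
We claim that $\mathcal Z:=\{(X,t):X\succ0,\ X\circ L^t(X)=W\}$ is compact. It is closed, since $Xv=0$ forces $v^TWv=0$. If it were unbounded, normalizing and passing to a limit would give $t$ and a nonzero $X\succeq0$ with $X\circ L^t(X)=0$. In an eigenbasis of $X$, one sees that $XL^t(X)=L^t(X)X=0$. But $L^t$ has the ${\bf P}$ property \cite{gowda-song,gowda-partha}: if $X$ and $L^t(X)$ commute and $XL^t(X)\preceq0$, then $X=0$. This proves the claim.

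At $t=1$, the equation is $4X^2=W$ or $2X^2=W$. It has one positive definite solution, and the Jacobian determinant there is positive. Now $(i)$ follows from the homotopy invariance of degree. In case $(ii)$, the projection $\mathcal Z\to[0,1]$ is a proper local homeomorphism, so all its fibers have the same cardinality.
\end{proof}

\subsection{Blocks and their derivatives}

A {\it block of order $p$} is a pair $\theta=(A,X)\in\R^{p\times p}\times\Sym^p$. For $\kappa>1$, let
\[
\Omega_p(\kappa):=\{(A,X):X\succ0,\ I\prec F_A(X)\prec\kappa I\}.
\]
On this open set, $A$ is positive stable. The map $(A,X)\mapsto(X,F_A(X),AX-XA^T)$ is a homeomorphism of $\Omega_p(\kappa)$ onto a product of three convex sets. Hence $\Omega_p(\kappa)$ is connected. It contains $(I,xI)$ whenever $x>0$ and $1<4x^2<\kappa$.

Given blocks $\theta_1=(A_1,X_1)$ and $\theta_2=(A_2,X_2)$ of orders $p$ and $q$, put $Y_r:=L_{A_r}(X_r)$. For $r,s\in\{1,2\}$ and any matrix $E$ of the appropriate size, define
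\[
L_{rs}(E):=A_rE+EA_s^T,\qquad
\J_{rs}(E):=X_rL_{rs}(E)+L_{rs}(E)X_s+Y_rE+EY_s.
\]
The derivative of $F_{\diag(A_1,A_2)}$ at $\diag(X_1,X_2)$ acts on the $(r,s)$ submatrix by $\J_{rs}$. Let
\[
\delta(\theta_1,\theta_2):=\det\J_{12}.
\]
The operator $\J_{11}$ on $\R^{p\times p}$ commutes with transposition. Denote its determinants on the symmetric and skew-symmetric matrices by $\delta_+(\theta_1)$ and $\delta_-(\theta_1)$. Thus
\[
\delta_+(A,X)=\det F_A'(X),\qquad \delta(\theta,\theta)=\delta_+(\theta)\,\delta_-(\theta).
\]
If $A_1$ and $A_2$ are identity matrices, then $\J_{rs}(E)=4(X_rE+EX_s)$. So $\delta$, $\delta_+$, and $\delta_-$ are positive at such points when $X_1,X_2\succ0$.

We can increase the order of a block $\theta=(A,X)$ by forming $\theta^x:=(\diag(A,1),\diag(X,x))$. Then
\begin{equation}\label{pad}
\delta_+(\theta^x)=8x\,\pi(x)\,\delta_+(\theta),\qquad \delta_-(\theta^x)=\pi(x)\,\delta_-(\theta),
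\end{equation}
where $\pi(x):=\det[(X+xI)(A+I)+L_A(X)+2xI]$. The coefficient of $x^p$ in $\pi$ is $\det(A+3I)$. So $\pi$ has finitely many zeros if $-3$ is not an eigenvalue of $A$.

\subsection{An irreducibility argument}

The following result allows us to verify nondegeneracy conditions at a convenient point, which need not involve stable matrices.

\begin{proposition}\label{irred}
Let $f=\delta$ and $\Omega=\Omega_p(\kappa)\times\Omega_q(\kappa)$, or let $f=\delta_-$ and $\Omega=\Omega_p(\kappa)$ with $p\ge2$. Let $g$ be a real polynomial in the same variables. Suppose that $f=0$ and $g\ne0$ at some point whose $X$-components are positive definite. Then $\Omega\setminus\{f=g=0\}$ is connected.
\end{proposition}

\begin{proof}
When the $X$-components are identity matrices, $\J_{rs}(E)=M_rE+EM_s^T$ with $M_r:=3A_r+A_r^T$. The change of variables $A_r\mapsto M_r$ is invertible, and $f$ becomes
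\[
\prod_{i,j}\big(\lambda_i(M_1)+\lambda_j(M_2)\big)\qquad\text{or}\qquad
\prod_{i<j}\big(\lambda_i(M_1)+\lambda_j(M_1)\big),
\]
where the $\lambda_i$ are eigenvalues. Each of these polynomials in the matrix entries is irreducible over $\mathbb C$. Indeed, its complex zero set consists of the conjugates of the (pairs of) triangular matrices in which two specified diagonal entries add up to zero. As the image of an irreducible variety, this set is irreducible. So the polynomial is a power of an irreducible one. The exponent is one, since its restriction to diagonal matrices has a simple zero.

Now $f$ is homogeneous in the $A$-components, and hence so is each of its factors. By the previous paragraph, only one irreducible factor has positive degree in them. Thus $f=f_0f_1$, where $f_1$ is irreducible and $f_0$ depends only on the $X$-components. Taking the $A$-components to be identity matrices shows that $f_0\ne0$ when the $X$-components are positive definite. By hypothesis, then, $f_1$ does not divide $g$. So the complex variety $\{f_1=g=0\}$ has codimension at least two. Its real points form a closed set which is a finite union of manifolds of codimension at least two \cite{bcr}. Removing such a set does not disconnect $\Omega$.
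\end{proof}

\section{Critical pairs}

Consider blocks $\theta_1,\theta_2$ of orders $p,q$ for which $\J_{11}$ and $\J_{22}$ are invertible. For $\Phi,\Psi\in\R^{p\times q}$, put $\Theta:=L_{12}(\Phi)$,
\[
E_1:=-\J_{11}^{-1}(\Phi\Theta^T+\Theta\Phi^T),\qquad E_2:=-\J_{22}^{-1}(\Phi^T\Theta+\Theta^T\Phi),
\]
and
\begin{gather*}
\gamma_0:=\big\langle\Psi,\ E_1\Theta+L_{11}(E_1)\Phi+\Theta E_2+\Phi L_{22}(E_2)\big\rangle,\\
\gamma_1:=\langle\Psi,\,3X_1\Phi+\Phi X_2\rangle,\qquad
\gamma_2:=\langle\Psi,\,X_1\Phi+3\Phi X_2\rangle.
\end{gather*}
These numbers will be the coefficients of the reduced equation in Section 4.

\begin{definition}
We say that $(\theta_1,\theta_2)$ is a {\it critical pair} if
\begin{itemize}
\item[$(a)$] $\J_{11}$ and $\J_{22}$ are invertible on $\R^{p\times p}$ and $\R^{q\times q}$,
\item[$(b)$] $\J_{12}$ has kernel $\R\Phi$ and range $\Psi^\perp$ for some nonzero $\Phi$ and $\Psi$, and
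\item[$(c)$] $\gamma_0\gamma_1\gamma_2\ne0$ for these $\Phi$ and $\Psi$.
\end{itemize}
\end{definition}

\begin{proposition}\label{critical}
If $\delta$ is negative somewhere on $\Omega_p(\kappa)\times\Omega_q(\kappa)$, then this set contains a critical pair.
\end{proposition}

\begin{proof}
Let $E^\circ\in\R^{p\times q}$ have a one in position $(1,1)$ and zeros elsewhere. Using the adjugate, define
\[
\Phi:=\adj(\J_{12})E^\circ,\quad \Psi:=\adj(\J_{12})^TE^\circ,\quad
g:=(\det\J_{11}\det\J_{22})^2\gamma_0\gamma_1\gamma_2.
\]
Then $g$ extends to a polynomial in $(\theta_1,\theta_2)$ that is divisible by $\det\J_{11}\det\J_{22}$. At a point where $\delta=0$ and $g\ne0$, the matrices $\Phi$ and $\Psi$ are nonzero. So $\J_{12}$ has corank one there, with kernel $\R\Phi$ and range $\Psi^\perp$, and the point is a critical pair.

One such point is
\[
X_1=I,\quad X_2=2I,\quad A_1=\diag(7,1,\ldots,1),\quad A_2=\diag(-5,-1,\ldots,-1).
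\]
To see this, let $a_i$ and $b_j$ be the diagonal entries of $A_1$ and $A_2$. The operators $\J_{11}$, $\J_{22}$, and $\J_{12}$ multiply the $(i,j)$ entry by $4(a_i+a_j)$, $8(b_i+b_j)$, and $5a_i+7b_j$, respectively. Among these numbers, only $5a_1+7b_1$ is zero. Hence $\delta=0$, and $\Phi,\Psi$ are nonzero multiples of $E^\circ$. After rescaling both to $E^\circ$, we find
\[
\Theta=2E^\circ,\quad E_1=-\tfrac1{14}E^\circ (E^\circ)^T,\quad E_2=\tfrac1{20}(E^\circ)^TE^\circ,
\]
and so $\gamma_0=-\frac{16}{14}-\frac8{20}$, $\gamma_1=5$, $\gamma_2=7$. Thus $g\ne0$.

By Proposition \ref{irred}, the set $\Omega_p(\kappa)\times\Omega_q(\kappa)$ remains connected when $\{\delta=g=0\}$ is removed. On what remains, $\delta$ takes both signs. So it vanishes at some point, and $g\neq0$ there.
\end{proof}

\begin{example}\label{ex52}
Let $p=2$, $q=1$, and
\[
A_1=\begin{bmatrix}1206&-72\\1629&20\end{bmatrix},\quad
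X_1=\begin{bmatrix}1&0\\0&15\end{bmatrix},\quad A_2=27,\quad X_2=2.
\]
Then
\[
Y_1=\begin{bmatrix}2412&549\\549&600\end{bmatrix},\quad
F_{A_1}(X_1)=432\,I+4392\begin{bmatrix}1&2\\2&4\end{bmatrix},\quad F_{A_2}(X_2)=432.
\]
The eigenvalues of $F_{A_1}(X_1)$ are $432$ and $22392$, and their ratio is $311/6<52$. Also,
\[
\J_{12}=(X_1+2I)(A_1+27I)+Y_1+108I=\begin{bmatrix}6219&333\\28242&1507\end{bmatrix},
\qquad\delta=-32553.
\]
Let $\kappa>311/6$. Multiplying $A_1$ and $A_2$ by a number slightly larger than $1/432$ gives a point of $\Omega_2(\kappa)\times\Omega_1(\kappa)$ at which $\delta<0$. Hence this set contains a critical pair.
\end{example}

Critical pairs also arise from any instance with two regular solutions.

\begin{proposition}\label{sign}
If $N(p,\kappa)\ge2$, then $\delta(\theta,\theta)<0$ for some $\theta\in\Omega_p(\kappa)$.
\end{proposition}

\begin{proof}
Clearly $p\ge2$. Take $(A,W)$ with two regular solutions, and scale both matrices so that $I\prec W\prec\kappa I$. By Sard's theorem and persistence, we may assume that all solutions are regular. By Proposition \ref{degree}$(i)$, $\delta_+$ is negative at some point of $\Omega_p(\kappa)$.

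We next find a block with $X\succ0$, $\delta_-=0$, and $\delta_+\ne0$. In order two, take
\[
A=\begin{bmatrix}7&1\\0&-5\end{bmatrix},\qquad X=\begin{bmatrix}1&0\\0&2\end{bmatrix}.
\]
Then $\delta_-=\tr L_A(X)+\tr X\tr A=0$, while
\[
F_A'(X)\begin{bmatrix}e_1&e_2\\e_2&e_3\end{bmatrix}
=\begin{bmatrix}56e_1+8e_2&2e_1+5e_3\\2e_1+5e_3&4e_2-80e_3\end{bmatrix}
\]
gives $\delta_+=160$. Repeated use of (\ref{pad}) yields such a block of order $p$.

By Proposition \ref{irred}, $\Omega_p(\kappa)\setminus\{\delta_-=\delta_+=0\}$ is connected. Suppose that $\delta_+\delta_-\ge0$ throughout $\Omega_p(\kappa)$. Then $\delta_++\delta_-$ has no zero on this connected set. However, it is positive where $A=I$ and negative where $\delta_+<0$. This is a contradiction.
\end{proof}

\section{The main multiplicity result}

We first construct cubic matrix equations with many solutions. For an integer $d\ge1$, let
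\[
\nu(d):=\lfloor(d+1)^2/4\rfloor.
\]

\begin{proposition}\label{cubic1}
There exist $P\in\Sym^d$, $T\in\R^{d\times d}$, and positive diagonal matrices $D_1,D_2$ for which
\begin{equation}\label{twosided}
ZZ^TZ-PZ+D_1^2ZD_2^2=T
\end{equation}
has at least $2^{\nu(d)}$ regular solutions $Z\in\R^{d\times d}$.
\end{proposition}

\begin{proof}
Index rows and columns by $0,\ldots,d-1$, and let $\Delta:=\{(i,k):i,k\ge0,\ i+k<d\}$. Exactly $\nu(d)$ pairs in $\Delta$ have $i\le k$. For $t>0$, define $P_0\in\Sym^d$ and $T_0\in\R^{d\times d}$ by
\[
(P_0)_{ik}:=t^{2(i-k)^2},\qquad (T_0)_{ij}:=t^{-(j-2i)^2}.
\]
For $M=[m_{ij}]\in\R^{d\times d}$ and $\Lambda=[\lambda_{ik}]\in\Sym^d$, let
\[
\varphi(M,\Lambda):=\tfrac12\langle\Lambda,MM^T-P_0\rangle-\langle T_0,M\rangle.
\]

{\it Step 1: critical points on a subspace.} Let $\mathcal E$ be the subspace on which $m_{ij}=0$ for $i>j$ and $\lambda_{ik}=0$ for $(i,k)\notin\Delta$. Introduce coordinates $z_{ik}$ and $\mu_{ik}=\mu_{ki}$ on $\mathcal E$ by
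\[
m_{i,i+k}=t^{(k-i)^2}z_{ik},\qquad \lambda_{ik}=t^{-2(i-k)^2}\mu_{ik}\qquad((i,k)\in\Delta).
\]
Since $(j-2i)^2+(j-2k)^2=2(i-k)^2+2(j-i-k)^2$, we have
\[
t^{-2(i-k)^2}(MM^T)_{ik}=\sum_{j=\max(i,k)}^{d-1}t^{2(j-i-k)^2}z_{i,j-i}\,z_{k,j-k}.
\]
For $(i,k)\in\Delta$, the term $j=i+k$ is present, and it is the only one that survives at $t=0$. So in these coordinates $\varphi|_{\mathcal E}$ is a polynomial in $(z,\mu,t)$ whose value at $t=0$ is
\[
\tfrac12\sum_{(i,k)\in\Delta}\mu_{ik}(z_{ik}z_{ki}-1)-\sum_{(i,k)\in\Delta}z_{ik}.
\]
This is a sum of $\nu(d)$ functions in disjoint sets of variables. For $i<k$, the summand has the form $\mu(zz'-1)-z-z'$. Its critical points are $z=z'=\mu=\pm1$, with Hessian determinant $\pm2$. For $i=k$, it has the form $\frac12\mu(z^2-1)-z$. Its critical points are $z=\mu=\pm1$, with Hessian determinant $-1$. By persistence, we can fix $t>0$ so that $\varphi|_{\mathcal E}$ has at least $2^{\nu(d)}$ nondegenerate critical points.

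{\it Step 2: removing the constraints.} For $s>0$, consider on $\R^{d\times d}\times\Sym^d$ the function
\[
\varphi_s(M,\Lambda):=\varphi(M,\Lambda)+\tfrac12\sum_{i,j}s^{2(i-j)-1}m_{ij}^2-\tfrac14\sum_{i,k}s^{2(i+k-d)+1}\lambda_{ik}^2.
\]
The exponent of $s$ is positive for the variables that vanish on $\mathcal E$, and negative for the others. In the system $\nabla\varphi_s=0$, divide the equation belonging to each variable of the first kind by the corresponding power of $s$. The resulting system is polynomial in $1/s$. At $1/s=0$, it says that $(M,\Lambda)\in\mathcal E$ and $\nabla(\varphi|_{\mathcal E})=0$. By elimination and persistence, we can fix a large $s$ so that $\varphi_s$ has at least $2^{\nu(d)}$ nondegenerate critical points.

{\it Step 3: eliminating $\Lambda$.} Let $D$ be the positive diagonal matrix with $D_{ii}^2=s^{d-2i-1/2}$, so that $D_{ii}^2D_{kk}^2=s^{-2(i+k-d)-1}$. Eliminating $\Lambda$ from $\varphi_s$ leaves
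\[
\tfrac14\|D(MM^T-P_0)D\|^2+\tfrac12\sum_{i,j}s^{2(i-j)-1}m_{ij}^2-\langle T_0,M\rangle.
\]
Put $Z:=DM$, $P:=DP_0D$, $T:=D^{-1}T_0$, $D_1:=\diag(s^{i-1/2})D^{-1}$, and $D_2:=\diag(s^{-j})$. The function becomes
\[
\tfrac14\|ZZ^T-P\|^2+\tfrac12\|D_1ZD_2\|^2-\langle T,Z\rangle,
\]
and its critical point equation is (\ref{twosided}).
\end{proof}

The two-sided term in (\ref{twosided}) can be removed by doubling the order.

\begin{proposition}\label{cubic2}
There exist $\alpha,\beta\in\Sym^{2d}$ and $R\in\R^{2d\times2d}$ for which
\begin{equation}\label{model}
UU^TU+\alpha U+U\beta=R
\end{equation}
has at least $2^{\nu(d)}$ regular solutions $U\in\R^{2d\times2d}$.
\end{proposition}

\begin{proof}
Take $P,T,D_1,D_2$ from Proposition \ref{cubic1}. For $\eta,\lambda>0$, put $C:=D_1/\eta$ and
\begin{gather*}
\alpha:=\diag\big(-P-C^2,\ -D_2^2-(\eta^{-2}+\lambda)I\big),\qquad
\beta:=\diag\big(-D_2^2,\ \lambda I-C^2\big),\\
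R:=\begin{bmatrix}T&\lambda C\\-\lambda D_2&0\end{bmatrix},\qquad
U=\begin{bmatrix}Z&G_1\\G_2&\eta H\end{bmatrix}.
\end{gather*}
The diagonal blocks of (\ref{model}) do not involve $\lambda$. Divide the off-diagonal blocks by $\lambda$. At $1/\lambda=0$, they read $G_1=C$ and $G_2=D_2$. The diagonal blocks of $UU^TU$ are
\begin{gather*}
ZZ^TZ+G_1G_1^TZ+ZG_2^TG_2+\eta\,G_1H^TG_2,\\
\eta^3HH^TH+\eta\,G_2G_2^TH+\eta\,HG_1^TG_1+G_2Z^TG_1.
\end{gather*}
So, after we eliminate $G_1,G_2$ and multiply the last equation by $\eta$, the system at $1/\lambda=0$ becomes
\[
ZZ^TZ-PZ+D_1H^TD_2=T,\qquad \eta^4HH^TH-H+D_2Z^TD_1=0.
\]
At $\eta=0$, eliminating $H$ gives (\ref{twosided}). The result follows by persistence, if we choose first $\eta$ small and then $\lambda$ large.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{mainthm}
For each $\kappa>1$, the following are equivalent:
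\begin{itemize}
\item[$(a)$] $N(n,\kappa)\ge2$ for some $n$.
\item[$(b)$] For some $p$ and $q$, the set $\Omega_p(\kappa)\times\Omega_q(\kappa)$ contains a critical pair.
\item[$(c)$] There is a $c>0$ such that $N(n,\kappa)\ge2^{\lfloor cn^2\rfloor}$ for all $n$.
\end{itemize}
When $(b)$ holds, one can take $c=1/(16(p+q)^2)$. In particular, for all $\kappa>311/6$ and all $n$,
\[
N(n,\kappa)\ge2^{\lfloor n^2/144\rfloor}.
\]
\end{theorem}

\begin{proof}
Propositions \ref{sign} and \ref{critical} give $(a)\Rightarrow(b)$, and $(c)\Rightarrow(a)$ is clear. By Example \ref{ex52}, it remains only to prove $(b)\Rightarrow(c)$ with the stated constant.

Let $(\theta_1,\theta_2)$ be a critical pair as in $(b)$, with $\Phi,\Psi,\Theta,E_1,E_2$ as in Section 3. Let $m=2d$, and let $\alpha,\beta\in\Sym^m$ and $R\in\R^{m\times m}$ be arbitrary for now. Define matrices of order $(p+q)m$ by
\begin{gather*}
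A_\varepsilon:=\diag\big(A_1\otimes I_m+\varepsilon^2I_p\otimes\alpha,\ \ A_2\otimes I_m+\varepsilon^2I_q\otimes\beta\big),\\
X^\circ:=\diag(X_1\otimes I_m,\ X_2\otimes I_m),\qquad
W_\varepsilon:=F_{A_\varepsilon}(X^\circ)+\varepsilon^3\begin{bmatrix}0&\Psi\otimes R\\ *&0\end{bmatrix},
\end{gather*}
where $*$ is determined by symmetry. We look for solutions of $F_{A_\varepsilon}(X)=W_\varepsilon$ in the form
\[
X=X^\circ+\begin{bmatrix}\varepsilon^2P_1&\varepsilon\,\Phi\otimes U+\varepsilon^3Z\\ *&\varepsilon^2P_2\end{bmatrix},
\]
with $P_1\in\Sym^{pm}$, $P_2\in\Sym^{qm}$, $U\in\R^{m\times m}$, and $Z\in\Phi^\perp\otimes\R^{m\times m}$. For $\varepsilon\ne0$, this is an invertible affine change of variables.

Let $L_{rs}$ and $\J_{rs}$ act on the first factor of a Kronecker product. The $(1,1)$, $(2,2)$, and $(1,2)$ blocks of $L_{A_\varepsilon}(X)$ are
\begin{align*}
&Y_1\otimes I_m+\varepsilon^2\big(L_{11}(P_1)+2X_1\otimes\alpha\big)+O(\varepsilon^4),\\
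&Y_2\otimes I_m+\varepsilon^2\big(L_{22}(P_2)+2X_2\otimes\beta\big)+O(\varepsilon^4),\\
&\varepsilon\,\Theta\otimes U+\varepsilon^3\big(L_{12}(Z)+\Phi\otimes(\alpha U+U\beta)\big)+O(\varepsilon^5).
\end{align*}
In the $(1,2)$ block of $F_{A_\varepsilon}(X)$, the coefficient of $\varepsilon$ is $\J_{12}(\Phi)\otimes U=0$. We may therefore divide the diagonal blocks of $F_{A_\varepsilon}(X)-W_\varepsilon$ by $\varepsilon^2$ and its $(1,2)$ block by $\varepsilon^3$, and still have a polynomial system. At $\varepsilon=0$, this system is
\begin{gather}
\J_{11}(P_1)+(\Phi\Theta^T+\Theta\Phi^T)\otimes UU^T=0,\label{r1}\\
\J_{22}(P_2)+(\Phi^T\Theta+\Theta^T\Phi)\otimes U^TU=0,\label{r2}
\end{gather}
\begin{multline}\label{r3}
\J_{12}(Z)+P_1(\Theta\otimes U)+L_{11}(P_1)(\Phi\otimes U)+(\Theta\otimes U)P_2+(\Phi\otimes U)L_{22}(P_2)\\
+(3X_1\Phi+\Phi X_2)\otimes\alpha U+(X_1\Phi+3\Phi X_2)\otimes U\beta=\Psi\otimes R.
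\end{multline}
The extended operators $\J_{11}$ and $\J_{22}$ are invertible and commute with transposition. So (\ref{r1}) and (\ref{r2}) give $P_1=E_1\otimes UU^T$ and $P_2=E_2\otimes U^TU$. Since $\J_{12}$ maps $\Phi^\perp$ bijectively onto $\Psi^\perp$, the component of (\ref{r3}) in $\Psi^\perp\otimes\R^{m\times m}$ determines $Z$. The remaining component does not involve $Z$, and it reads
\[
\gamma_0\,UU^TU+\gamma_1\,\alpha U+\gamma_2\,U\beta=\|\Psi\|^2R.
\]
As $\gamma_0\gamma_1\gamma_2\ne0$, Proposition \ref{cubic2} provides $\alpha,\beta,R$ for which this equation has $2^{\nu(d)}$ regular solutions. By elimination and persistence, so does $F_{A_\varepsilon}(X)=W_\varepsilon$ for small $\varepsilon>0$. For each of these solutions, $(A_\varepsilon,X)$ tends to $(A_0,X^\circ)\in\Omega_{(p+q)m}(\kappa)$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, the solutions are positive definite, $A_\varepsilon$ is positive stable, and $I\prec W_\varepsilon\prec\kappa I$.

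Finally, given $n$, let $d:=\lfloor n/(2(p+q))\rfloor$ and $c:=1/(16(p+q)^2)$. If $d=0$, then $\lfloor cn^2\rfloor=0$ and there is nothing to prove. Otherwise, $\nu(d)\ge\lfloor cn^2\rfloor$, and we raise the order from $2d(p+q)$ to $n$ one step at a time. At each step, we append diagonal entries $1$, $x$, and $4x^2$ to $A$, $X$, and $W$, where $x>0$ and $1<4x^2<\kappa$. By (\ref{pad}), all the chosen solutions stay regular for all but finitely many $x$.
\end{proof}

\begin{corollary}
For all $n$ and $\kappa>1$, there exist a Schur stable $B\in\R^{n\times n}$ and $W\succ0$ with $\cond(W)<\kappa$ such that (\ref{main}) with $L=S_B$ has at least $N(n,\kappa)$ regular solutions. For $\kappa=52$, this number is at least $2^{\lfloor n^2/144\rfloor}$.
\end{corollary}

\begin{proof}
Let $(A,W_0)$ attain $N(n,\kappa)$. For small $\varepsilon>0$, the matrix $B:=I-\varepsilon A$ is Schur stable. The equation $X\circ S_B(X)=\varepsilon W_0$ is equivalent to $F_A(X)-\varepsilon\,X\circ(AXA^T)=W_0$, and persistence applies.
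\end{proof}

\begin{example}
Uniqueness can fail already for $n=2$. Let
\[
A=\begin{bmatrix}1&-1\\11&4\end{bmatrix},\qquad
W=\begin{bmatrix}39560&367019\\367019&3984296\end{bmatrix}.
\]
Then $A$ is positive stable, $W\succ0$, and direct multiplication shows that both
\[
\begin{bmatrix}120&-20\\-20&529\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}80&20\\20&471\end{bmatrix}
\]
solve (\ref{main}) with $L=L_A$.
\end{example}

\begin{example}
The solution set can also have dimension of order $n^2$. Take a critical pair in $\Omega_2(52)\times\Omega_1(52)$. For any $m\ge1$, define $A_0$ and $X^\circ$ of order $n=3m$ as in the proof of Theorem \ref{mainthm}, and let
\[
X(U):=X^\circ+\varepsilon\begin{bmatrix}0&\Phi\otimes U\\ *&0\end{bmatrix}.
\]
For every orthogonal $U\in\R^{m\times m}$, we have
\[
F_{A_0}(X(U))=F_{A_0}(X^\circ)+\varepsilon^2\diag\big((\Phi\Theta^T+\Theta\Phi^T)\otimes I_m,\ (\Phi^T\Theta+\Theta^T\Phi)\otimes I_m\big).
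\]
For small $\varepsilon>0$, all these $X(U)$ are positive definite, and the right side is a positive definite weight of condition number less than $52$. So the solution set contains a copy of the orthogonal group $O(m)$, which has dimension $m(m-1)/2$.
\end{example}

\noindent{\bf Remark.} If $X$ solves (\ref{main}), then $\sqrt t\,X$ solves it with the weight $tW$ for every $t>0$. So a single ray of weights can carry $2^{\lfloor n^2/144\rfloor}$ disjoint weighted paths. All of them end at $X=0$, which is the only solution of the unweighted problem.

\section{Uniqueness for well-conditioned weights}

For monotone $L$, a standard way to prove that the derivative is nonsingular is to test the linearized equation against a suitable matrix, see \cite{monteiro-pang,shida}. We do the same, with a test matrix for which stability can take the place of monotonicity.

\begin{theorem}\label{unique}
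Let $W\succ0$. The system (\ref{main}) has exactly one solution, and this solution is regular, in each of the following cases:
\begin{itemize}
\item[$(a)$] $L=L_A$ with $A$ positive stable, and $\cond(W)\le26$.
\item[$(b)$] $L=S_B$ with $B$ Schur stable, and $\cond(W)\le3$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\kappa,\tau):=(26,1)$ in case $(a)$ and $(\kappa,\tau):=(3,\frac12)$ in case $(b)$. Choose $\omega>0$ with $\omega I\preceq W\preceq\kappa\omega I$. By Proposition \ref{degree}$(ii)$, it suffices to show that every solution $X$ is regular for every $L$ of the given type. After an orthogonal change of basis, $X=\diag(x_1,\ldots,x_n)$. Put $Y:=L(X)\succ0$, and suppose that $U\in\Sym^n$ satisfies
\[
X\circ L(U)+U\circ Y=0.
\]
Let $H:=X^{-1}UX^{-1}$, and define $G\in\Sym^n$ by $X\circ G=H$. We must show that $G=0$. Taking the inner product of the last display with $G$ gives
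\begin{equation}\label{tested}
\langle H,L(U)\rangle+\langle Y,U\circ G\rangle=0.
\end{equation}

We claim that $\langle H,L(U)\rangle\ge\tau\langle Y,HXH\rangle$. In case $(a)$,
\[
\langle H,L_A(U)\rangle=2\tr(HAXHX)=2\tr(HXH\,AX)=\langle Y,HXH\rangle.
\]
In case $(b)$, let $\widehat U:=X^{-1/2}UX^{-1/2}$ and $\widehat B:=X^{-1/2}BX^{1/2}$. Then $I-\widehat B\widehat B^T=X^{-1/2}YX^{-1/2}\succ0$, and so $\|\widehat B\widehat U\|\le\|\widehat U\|$. Hence
\[
\langle H,S_B(U)\rangle=\|\widehat U\|^2-\langle\widehat U\widehat B,\widehat B\widehat U\rangle
\ge\tfrac12\big(\|\widehat U\|^2-\|\widehat U\widehat B\|^2\big)=\tfrac12\langle Y,HXH\rangle.
\]
This proves the claim. By (\ref{tested}),
\[
Q:=\langle Y,\ U\circ G+\tau HXH\rangle\le0.
\]

In terms of entries, $y_{ik}=w_{ik}/(x_i+x_k)$, $h_{ij}=(x_i+x_j)g_{ij}$, and $u_{ij}=x_ix_jh_{ij}$. Substitution gives
\[
Q=\sum_jx_j^2\sum_{i,k}w_{ik}\,g_{ij}g_{kj}\,K\Big(\frac{x_i}{x_j},\frac{x_k}{x_j}\Big),
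\]
where
\[
K(a,b):=\frac{a(a+1)+b(b+1)+\tau(a+1)(b+1)}{a+b}.
\]
We write $K=K^+-K^-$ as follows. In case $(a)$, with $\zeta_a:=(a-1)/(a+1)$,
\[
K^+(a,b):=\Big(2+\frac{a\zeta_a}2\Big)\Big(2+\frac{b\zeta_b}2\Big)+\frac{\zeta_a\zeta_b}{a+b},\qquad
K^-(a,b):=ab\,\zeta_a\zeta_b\Big(\frac14+\frac1{a+b}\Big).
\]
To verify this, use $K(a,b)=a+b+2+\frac{1-ab}{a+b}$ and the identities $a\zeta_a=a-1-\zeta_a$ and $(1-\zeta_a\zeta_b)\frac{1-ab}{a+b}=-\zeta_a-\zeta_b$. In case $(b)$, we have $K(a,b)=a+b+\frac32+\frac{1-3ab}{2(a+b)}$, and we take
\[
K^+(a,b):=\frac{(3+2a)(3+2b)}6+\frac1{2(a+b)},\qquad
K^-(a,b):=\frac{2ab}3+\frac{3ab}{2(a+b)}.
\]
Since $1/(a+b)=\int_0^\infty e^{-as}e^{-bs}\,ds$, all the kernels $K^\pm$ are positive semidefinite on $(0,\infty)$. Also, $\omega\tr M\le\langle W,M\rangle\le\kappa\omega\tr M$ for every $M\succeq0$. With $\ell(a):=K(a,a)-(\kappa-1)K^-(a,a)$, it follows that
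\[
Q\ge\omega\sum_{i,j}x_j^2g_{ij}^2\,\ell\Big(\frac{x_i}{x_j}\Big)
=\frac\omega2\sum_{i,j}x_ix_jg_{ij}^2\,\rho\Big(\frac{x_i}{x_j}\Big),
\qquad \rho(a):=\frac{\ell(a)}a+a\,\ell\Big(\frac1a\Big),
\]
where the equality uses the symmetry of $G$.

Let $\sigma:=a+1/a\ge2$, so that $\zeta_a^2=(\sigma-2)/(\sigma+2)$. In case $(a)$,
\[
\rho(a)=\frac{(\sigma+2)^2}2-\frac{25(\sigma-2)(\sigma+4)}{4(\sigma+2)}
=\frac{(\sigma-5)^2(2\sigma+6)+(\sigma-8)^2+2}{4(\sigma+2)}>0.
\]
In case $(b)$,
\[
\rho(a)=\Big(\frac{\sigma^2}4+\frac{3\sigma}2+2\Big)-2\Big(\frac{2\sigma}3+\frac32\Big)=\frac{\sigma^2}4+\frac\sigma6-1>0.
\]
As $Q\le0$, we conclude that $G=0$, and hence $U=0$.
\end{proof}

Combining the two theorems gives the threshold described in the Introduction.

\begin{corollary}
There is a constant $\kappa_*$ with $26\le\kappa_*\le311/6<52$ for which the following hold.
\begin{itemize}
\item[$(a)$] If $1<\kappa\le\kappa_*$, then $N(n,\kappa)=1$ for all $n$. Moreover, for each positive stable $A$, the system (\ref{main}) with $L=L_A$ has exactly one solution for almost every $W\succ0$ with $\cond(W)<\kappa_*$.
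\item[$(b)$] If $\kappa>\kappa_*$, then there is a $c>0$ such that $2^{\lfloor cn^2\rfloor}\le N(n,\kappa)\le2^{\,n(n+1)/2-1}$ for all $n$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\kappa_*:=\sup\{\kappa>1:N(n,\kappa)=1\text{ for all }n\}$. The bounds on $\kappa_*$ follow from Theorems \ref{unique} and \ref{mainthm}. If $\cond(W)<\kappa_*$, then $\cond(W)<\kappa$ for some $\kappa$ in this set, so there is at most one regular solution. By Sard's theorem, all solutions are regular for almost every $W$, and then Proposition \ref{degree}$(i)$ provides one. This proves $(a)$. Item $(b)$ follows from Theorem \ref{mainthm} and (\ref{bezout}).
\end{proof}

\noindent{\bf Concluding Remarks.} For the Lyapunov system (\ref{main}), the existence statement of \cite{cgt} improves to uniqueness when $\cond(W)\le26$, in every dimension. Before the condition number reaches $52$, the worst-case number of regular solutions jumps from one to $2^{\Theta(n^2)}$, and no fixed bound on the condition number gives an intermediate rate of growth. We have not determined the exact value of $\kappa_*$ or the best constant in the exponent. For $26<\cond(W)<\kappa_*$, we have proved uniqueness only for almost every weight.

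\end{document}
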